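\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Reg}{\mathbf R}

\title{The Computational Cost of Symmetry in Lipschitz Bandits:\\ A Sieving Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known symmetry of the reward reduces the regret of a Lipschitz bandit. However, the existing algorithm applies every group element in every round, and approximating the distance between two orbits is NP-hard. We study how much computation is needed to obtain the statistical benefit. We give a sieve that aligns two points under any compact group of isometries of $\R^d$ in time single exponential in $d$, using only random group elements. It leads to an algorithm, \texttt{SieveZoom}, that attains the zooming regret bound of the orbit space, up to a lower-order term, with $\mathrm{poly}(d,\log n)$ work in each of the $n$ rounds, whatever the size of the group. For a finite group and a convex arm set, it is minimax optimal at every horizon up to a factor $\mathrm{poly}(d,\log n)$. Convexity cannot be dropped. If the unique shortest vector problem is hard, then on a pair of tori the best ratio to the minimax regret achievable in polynomial time is $n^{1/8}$, up to a logarithm, and it is attained by an algorithm that never looks at the group.

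\medskip\noindent\textbf{\textit{Keywords---}} Bandit Theory, Symmetry, Computational Complexity.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an agent repeatedly chooses an arm, observes a noisy reward, and tries to do almost as well as the best arm. When the arms form a continuum some structure is needed, and the most basic one is Lipschitz continuity of the mean reward \cite{Kle,KSU,BMSS}. The regret over $n$ rounds in dimension $d$ then grows as $n^{(d+1)/(d+2)}$ in the worst case, so any further structure is valuable.

Symmetry is a common source of such structure. Relabelling identical machines does not change the quality of a schedule, and rotating both factors of a matrix does not change their product. Tran and Tran-Thanh \cite{TT} introduced the Invariant Lipschitz Bandit (ILB) to model these problems. For a finite group $\G$ of isometries of a convex arm set, their algorithm \texttt{UniformMesh-N} divides the regret by $|\G|^{1/(d+2)}$ once $n$ is of order $|\G|^{2d+2}$, and they show that this gain is optimal.

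Their motivation was computational. Statistically, an ILB is a Lipschitz bandit on the space of orbits. But the standard algorithms need distances in that space, and these are NP-hard to approximate even for commutative groups \cite{BDMWW}. \texttt{UniformMesh-N} instead applies every group element in every round. Its cost is therefore linear in $|\G|$, while its gain is only a $(d+2)$-th root of $|\G|$, and it does not apply to continuous groups. It is conjectured in \cite{TT} that a tree-based algorithm could be statistically and computationally efficient at once. This leads to our question: can an agent obtain the full benefit of an arbitrary symmetry group at a cost that does not depend on the size of the group?

\subsection{Our Contributions}

Below, $L$ is the logarithm of the horizon times the radius of the arm set.
\begin{enumerate}
\item We approximate the distance between two orbits of \emph{any} compact group within any constant factor, in time single exponential in $d$ and polylogarithmic in the resolution. The group is accessed only through random elements (Theorem~\ref{thm:sieve}).
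\item We introduce \texttt{SieveZoom}. With $\mathrm{poly}(d,L)$ work per round, it attains the zooming bound of the orbit space, with an absolute constant, plus a lower-order term. With $2^{O(d)}\mathrm{poly}(L)$ work per round, it is within $O(\sqrt L)$ of the minimax regret for every compact arm set, group and horizon (Theorem~\ref{thm:main}).
\item In the setting of \cite{TT}, a finite group and a convex arm set, we remove the exponential cost. With $\mathrm{poly}(d,L)$ work per round, \texttt{SieveZoom} is within $O(d^3+\sqrt L)$ of the minimax regret at every horizon (Theorem~\ref{thm:convex}).
\item Without convexity, we prove a gap between efficient and optimal strategies and find its exponent. On a pair of tori, a strategy within $cn^{1/8}$ of the minimax regret solves the unique shortest vector problem, whereas $O(n^{1/8}\log n)$ is achievable without knowing the group (Theorems~\ref{thm:hard} and~\ref{thm:blind}).
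\end{enumerate}

The last two items together answer the question. With poly-logarithmic work per round and polynomial dependence on $d$, a finite symmetry group can always be exploited on a convex arm set. Under a standard lattice assumption, it cannot be on a general one.

\subsection{Related Works}

Adaptive discretization is due to \cite{KSU,BMSS}. Given an oracle for the orbit space, these algorithms already have the statistical guarantee that we aim for. Our contribution is to reach it without that oracle. We use phased elimination as in \cite{FHW}, and neighbour lists as in the net-trees of \cite{HM}.

Symmetry has also been studied in kernel regression \cite{TJ}, kernel bandits \cite{BCB} and linear bandits \cite{TTMT}. Soleymani et al.\ \cite{STJJ} compute exactly invariant regression estimators in polynomial time from random group elements, which is our access model too. In the nonparametric case their guarantee is the rate of the problem without symmetry. Hardness results are known for learning invariant networks \cite{KLLJW} and for specially constructed bandit classes \cite{BPDS}.

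B\"urgisser et al.\ \cite{BDMWW} study orbit distances for torus actions. They prove NP-hardness within a factor $d^{c/\log\log d}$ and give a factor-two algorithm in fixed dimension. Our sieve combines Sims's sifting for permutation groups (see \cite{Ser}) with the lists and random perturbations of lattice sieves \cite{AKS,MV}. It is an analogue of the approximate closest vector algorithm of \cite{BN}. We know of no earlier single-exponential algorithm with polylogarithmic dependence on the resolution for general compact groups.

Our lower bound uses the hidden hyperplanes of lattice cryptography \cite{AD,Reg}, together with the fact that cumulative regret cannot adapt to the unknown size of a problem \cite{LC,Had,ZN}. The matching strategy is the restart scheme of \cite{Had,ZN}.

\subsection{Outline}
Section 2 sets up the problem and treats the cube as a warm-up. Section 3 presents the sieve, the algorithm and its regret. Section 4 gives the lower bound, and Section 5 discusses what remains open. The proofs are in the appendix.

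\section{Preliminary and Problem Setup}

\subsection{Preliminary}

Let $\X$ be a compact subset of the Euclidean ball of known radius $\rho\ge1$ about the origin of $\R^d$. Let $\G$ be a closed group of orthogonal matrices that preserves $\X$. A compact group of isometries fixes a point, so it is no loss to take the action linear. The notation $O(\cdot)$ hides only absolute constants.

\paragraph{Orbit distance and packing.}
The \emph{orbit distance} is the pseudometric $D(x,y)=\min_{g\in\G}\|x-gy\|$. A set is \emph{$\delta$-separated} if its points are at orbit distance greater than $\delta$ from each other. Let $N(S,\delta)$ be the largest size of a $\delta$-separated subset of $S$, and let $N(\delta)=N(\X,\delta)$. We use the standard \emph{volume bound}: a ball of radius $r$ in $\R^k$ contains at most $(1+2r/s)^k$ points at pairwise Euclidean distances greater than $s$.

\paragraph{Finite groups.}
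We need the sharp form of Jordan's theorem.
\begin{proposition}[\cite{Col}]\label{prop:collins}
For $k\ge71$, every finite subgroup of $\mathrm{GL}_k(\mathbb C)$ has an abelian normal subgroup of index at most $(k+1)!$. Hence for $k<71$ it has one of index at most $72!$.
\end{proposition}

\paragraph{Lattices.}
For a lattice $\Lambda$, let $\Lambda^*$ be its dual and let $\lambda_1\le\lambda_2$ be its first two successive minima. The \emph{unique shortest vector problem} with gap $\gamma$, or $\gamma$-uSVP, is to find a shortest nonzero vector of a full-rank lattice $\Lambda\subseteq\Z^m$, given that $\lambda_2\ge\gamma\lambda_1$. For polynomial gaps it is equivalent to approximating $\lambda_1$ within polynomial factors \cite{LM}, and no $2^{o(m)}$-time algorithm is known.
\begin{proposition}[\cite{Ban}]\label{prop:ban}
If $\Lambda$ has rank $m$, every point of its span is within $m/(2\lambda_1(\Lambda))$ of $\Lambda^*$.
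\end{proposition}

\subsection{Problem formulation}

The horizon $n\ge2$ is known, and $L=\lceil\log_2(\rho n)\rceil$. In round $t$ the agent plays $X_t\in\X$ and receives an independent reward in $[0,1]$ with mean $f(X_t)$. Let $x^*$ maximize $f$. The \emph{gap} of $x$ is $f(x^*)-f(x)$, and $\X_\delta$ is the set of arms with gap at most $\delta$. The regret $\Reg_n$ is the expected sum of the gaps of the arms played.

\begin{assumption}[Invariant Lipschitz reward]
The function $f$ is $1$-Lipschitz and $\G$-invariant. Equivalently, $|f(x)-f(y)|\le D(x,y)$ on $\X$.
\end{assumption}

\begin{assumption}[Access]
The agent can draw independent uniform (Haar) elements of $\G$, as matrices, and can find a nearest point of $\X$ to any point of $\R^d$.
\end{assumption}

An \emph{operation} is one such call, or $\mathrm{poly}(d)$ steps of real arithmetic, comparison, memory access and standard random sampling. Work done before the first round counts towards that round.

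Let $\Reg_n^*$ be the minimax regret for $(\X,\G)$, over all strategies, efficient or not. A strategy is \emph{$\kappa$-competitive} if its regret is at most $\kappa\Reg_n^*$ on every instance. The minimax regret is governed by the scale
\[
\varepsilon_n=\inf\{\varepsilon>0:N(\varepsilon)\le n\varepsilon^2\}\ \ge\ n^{-1/2}.
\]

\begin{lemma}\label{lem:minimax}
We have $N(\varepsilon_n)\le n\varepsilon_n^2$. If $\kappa\ge1$ and a strategy has regret at most $\kappa n\varepsilon_n$ on every instance, then it is $64\kappa$-competitive.
\end{lemma}

This is the usual packing argument, and it holds for any norm. We also use that \texttt{MOSS} has regret $O(\sqrt{Kn})$ on $K$ arms \cite{AB}.

\subsection{A warm-up: the cube with the supremum norm}

When the group preserves a hierarchy of grids, exact methods of computational group theory suffice. In this subsection only, distances use the supremum norm.

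\begin{proposition}\label{prop:cube}
Let $\X=[-\frac12,\frac12]^d$, and let $\G$ be a group of signed permutations given by $\mathrm{poly}(d)$ generators. There is an $O(\sqrt{\log n})$-competitive strategy that takes $\mathrm{poly}(d,\log n)$ time per round.
\end{proposition}

The strategy trisects the surviving cells along every axis. It lists the subcells up to symmetry by Schmalz's ladder algorithm \cite{Sch}, in polynomial time per orbit (Appendix~\ref{app:cube}).

\paragraph{Difficulties of the Euclidean case.}
A general orthogonal group preserves no grid, so we must recognize arms that are only approximately equivalent. If we miss such pairs, the duplicates can multiply at each refinement and change the exponent of the regret. Trying random group elements does not help, since one of them may align two arms to accuracy $\delta$ with probability as small as $(\delta/\rho)^{\Omega(d)}$.

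\section{\texttt{SieveZoom} algorithm and regret analysis}

\subsection{A sieve for the orbit distance}

\begin{theorem}\label{thm:sieve}
Let $\|x\|,\|y\|\le\rho$, $\delta>0$ and $\alpha,\eta\in(0,1]$. For every closed group $\G$ of orthogonal $d\times d$ matrices, $\lceil\log_2(2/\eta)\rceil$ independent trials of Algorithm~\ref{alg:sieve} use
\[
O\big((62/\alpha)^{2d}\log^2(2+\rho/\delta)\log(2/\eta)\big)
\]
operations. Any element $g$ that they return satisfies $\|x-gy\|\le(1+\alpha)\delta$. If $D(x,y)\le\delta$, they return one with probability at least $1-\eta$.
\end{theorem}

Let $\tau=\alpha\delta/3$, let $H$ be the least integer with $2^H\delta\ge2\rho+2\delta$, and put $r_i=2^{H-i}(\delta+2\tau)$. The sieve keeps lists $T_1,\dots,T_H$ of group elements. To \emph{sift} a point $z_0$, we do the following for $i=1,\dots,H$: take the first $t_i\in T_i$ with $\|z_{i-1}-t_ix\|\le r_i$, and set $z_i=t_i^{-1}z_{i-1}$. If there is no such $t_i$, the point is \emph{stuck at level $i$}.

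\begin{algorithm}[h]
\caption{\texttt{OrbitSieve} (one trial)}\label{alg:sieve}
\begin{algorithmic}
\State \textbf{Init} all lists empty, and $M=\lceil2H(124/\alpha)^d\rceil$.
\State Draw $s$ uniformly from $\{0,\dots,M-1\}$.
\For{$s$ training steps}
\State Draw a uniform $g\in\G$ and a uniform $u$ with $\|u\|\le\delta+\tau$. Sift $gx+u$.
\State If it is stuck at level $i$, append $t_{i-1}^{-1}\cdots t_1^{-1}g$ to $T_i$.
\EndFor
\State Draw a uniform $h\in\G$ and a uniform $u'$ with $\|u'\|\le\tau$. Sift the query point $hy+u'$.
\State If it is not stuck, return $t_H^{-1}\cdots t_1^{-1}h$.
\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:sieve}, and the idea is as follows. Each level halves the distance to $x$, and a packing argument keeps its list short. So few training points ever get stuck. If $y$ is near the orbit of $x$, then a randomly moved and perturbed copy of $y$ looks like a training point, and it rarely gets stuck either.

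For a finite group, a sampler whose probabilities are within a constant factor of uniform is enough, after multiplying $M$ by a constant. Babai's algorithm \cite{Bab} provides one from generators, at a cost polynomial in $\log|\G|$.

\subsection{\texttt{SieveZoom}: Adaptive Discretization of the Orbit Space}

Let $\delta_j=2^{-j}\rho$. Fix $\G$-invariant subspaces $W_0\subseteq W_1\subseteq\cdots$, with dimensions $k_j$ and orthogonal projections $P_j$, such that
\begin{equation}\label{eq:thin}
\|x-P_jx\|\le\delta_j/4\quad\text{for all }x\in\X.
\end{equation}
The choice $W_j=\R^d$ always works, and we use another only in Subsection~\ref{sec:convex}. The algorithm has two subroutines.

\paragraph{The test $\mathrm{Near}_j(x,y,s)$, for $s\ge\delta_j$.}
Run the sieve in $W_j$ on $P_jx$ and $P_jy$, with threshold $s$, $\alpha=1$ and $\eta=n^{-2}C_1^{-k_j}$, where $C_1=217\cdot77^2$. Accept if it returns an element. If $D(x,y)\le s$, the test accepts with probability at least $1-\eta$. If it accepts, then $D(x,y)\le2s+\delta_j/2\le3s$.

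\paragraph{The children of an arm $v$ at level $j$.}
Take a cubic grid in $W_j$ through $P_jv$, with cells of diameter $\delta_j/2$. Replace each grid point within $9\delta_j$ of $P_jv$ by a nearest point of $\X$. The children of $v$ are the resulting points that lie within $9\delta_j$ of $v$.

\medskip
The algorithm keeps a set $V_j$ of arms and a graph on $V_j$ that joins nearby orbits. Two children are \emph{cousins} if their parents are equal or adjacent. Only cousins are compared, so the work per arm does not grow with the number of arms. A parameter $b\ge1$ sets the amount of work per round.

\begin{algorithm}[h]
\caption{\texttt{SieveZoom}}\label{alg:zoom}
\begin{algorithmic}
\State \textbf{Init} $V_0=\{v\}$ for any $v\in\X$.
\For{phase $j=0,1,\dots$, until round $n$}
\State Play each arm of $V_j$ for $\lceil\delta_j^{-2}\ln n\rceil$ rounds, and record its average reward.
\State Do the following at $bL^3$ operations per round, while playing a fixed arm of $V_j$:
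\State\quad 1. Let $S_j$ be the arms whose average is within $6\delta_j$ of the largest.
\State\quad 2. Scan the children of $S_j$ at level $j+1$. Put a child $y$ in $V_{j+1}$ unless
\Statex\qquad\qquad $\mathrm{Near}_{j+1}(y,y',\delta_{j+1})$ accepts for a cousin $y'$ already in $V_{j+1}$.
\State\quad 3. Join the cousins $y,y'\in V_{j+1}$ for which $\mathrm{Near}_{j+1}(y,y',18\delta_{j+1})$ accepts.
\EndFor
\end{algorithmic}
\end{algorithm}

Define the \emph{zooming number of the orbit space} by $Z(\delta)=N(\X_{33\delta},\delta)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ such that the following holds for all $\X$ and $\G$. \texttt{SieveZoom} uses $O(bL^3)$ operations per round, and for every instance and every $J\ge0$,
\begin{equation}\label{eq:main}
\Reg_n=O\Bigg(n\delta_J+\sum_{j<J}Z(\delta_j)\min\{1,\delta_j\}\Big(\frac{L}{\delta_j^2}+1+\frac{C^{k_{j+1}}}{b}\Big)\Bigg).
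\end{equation}
With $b=C^d$, the algorithm is $O(\sqrt L)$-competitive.
\end{theorem}

Without its last term, \eqref{eq:main} is the usual zooming bound of an agent that is given the orbit space for free. The last term is the regret incurred while computing. Even for $b=1$ it is dominated by the first once $\delta_j\le C^{-d/2}$, so on a fixed instance it adds only a constant independent of $n$. The proof is in Appendix~\ref{app:upper}.

\begin{remark}[The gain from a finite group]
Take $b=1$. A bound $N(\delta)\le a\delta^{-d}$ at the relevant scale gives $\Reg_n=O\big((aL)^{1/(d+2)}n^{(d+1)/(d+2)}\big)$, because the $(d+2)$-th root absorbs $C^d$. With $a$ proportional to $1/|\G|$, this is the rate of \cite{TT}.

It is also conjectured in \cite{TT} that $d$ can be replaced in this rate by the near-optimality dimension $d'$. This is true for large $n$ if every maximizer has trivial stabilizer. Indeed, for small $\delta$ the $|\G|$ images of a $\delta$-separated subset of $\X_{33\delta}$ then form a Euclidean $\delta$-packing. If such packings have at most $a\delta^{-d'}$ points, then $Z(\delta)\le a\delta^{-d'}/|\G|$, and \eqref{eq:main} gives $\Reg_n=O\big((aL/|\G|)^{1/(d'+2)}n^{(d'+1)/(d'+2)}\big)$.

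Some such condition is needed. Let a cyclic group rotate $z$ in the cylinder $\{(s,z):s\in[0,1],\,z\in\mathbb C,\,|z|\le1\}$. Take $f=h(s)(1-|z|/2)$, where $h$ is $\frac12$-Lipschitz with values in $[\frac12,1]$. These instances have $d'=1$ and $a=O(1)$. They can be simulated from the one-dimensional bandit $h$, so their minimax regret is $\Omega(n^{2/3})$ \cite{Kle} however large the group is.
\end{remark}

\subsection{Convex arm sets: polynomial time at every horizon}\label{sec:convex}

At short horizons the last term of \eqref{eq:main} could dominate. We now show that this costs only a polynomial factor when $\X$ is a convex body and $\G$ is finite.

Suppose that the agent knows the axes of a $\G$-invariant ellipsoid $E$, centred at the origin, with $E\subseteq\X\subseteq\sigma E$. After a translation, John's ellipsoid always has these properties with $\sigma=d$. Let $W_j$ be spanned by the semi-axes of $E$ that are longer than $\delta_j/(4\sigma)$. These subspaces are invariant and satisfy \eqref{eq:thin}.

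\begin{lemma}\label{lem:growth}
If $\G$ is finite, there is $\lambda=O(\sigma d^2)$ such that $N(\delta_j/\lambda)\ge C^{k_j}N(\delta_j)$ for all $j$. If $\X=E$ is a ball and $\G$ has an abelian subgroup of index $2^{O(d)}$, one can take $\lambda=O(1)$.
\end{lemma}

The reason is that an abelian group acting in dimension $k$ preserves at least $k/2$ radial coordinates, and convexity lets us vary them independently. By Proposition~\ref{prop:collins}, the rest of the group identifies few of the resulting points. So the work of the sieve is no larger than the exploration that is unavoidable at a slightly finer scale.

\begin{theorem}\label{thm:convex}
For every convex body $\X$ as above, every finite group $\G$ and every horizon $n$, \texttt{SieveZoom} with $b=1$ uses $O(L^3)$ operations per round and is $O(\sigma d^2+\sqrt L)$-competitive. If $\X=E$ is a ball and $\G$ has an abelian subgroup of index $2^{O(d)}$, it is $O(\sqrt L)$-competitive.
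\end{theorem}

The abelian subgroup appears only in the analysis. The algorithm never computes it.

\section{Regret Lower Bound for Efficient Algorithms}

For a positive integer $a$, consider two copies of a product of $m$ circles of circumference $a$:
\[
\X_{m,a}=\Big\{\tfrac{a}{2\pi}\big(e^{2\pi\mathrm i\theta_1},\dots,e^{2\pi\mathrm i\theta_m}\big):\theta\in\R^m/\Z^m\Big\}\times\{0,1\}\subset\R^{2m+1}.
\]
For a full-rank lattice $\Lambda\subseteq\Z^m$, the finite abelian group $\G_\Lambda=\Lambda^*/\Z^m$ acts by translating $\theta$. Sampling from $\G_\Lambda$ and projecting onto $\X_{m,a}$ are both easy.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $n$ be the eighth power of an integer. Suppose that an algorithm, given $n$, $a$ and a basis of $\Lambda$, is always $cn^{1/8}$-competitive for $(\X_{m,a},\G_\Lambda)$. Then $2mn^2$-uSVP in dimension $m$ can be solved with probability at least $2/3$, by a reduction that takes time polynomial in $n$ and its input size, apart from its runs of the algorithm.
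\end{theorem}

Apply this to bases of size $\mathrm{poly}(m)$, with $n$ a large power of $m$, and fix $\epsilon>0$. If uSVP with polynomial gaps is not solvable in randomized polynomial time, then no polynomial-time strategy is $\mathrm{poly}(d,L)\,n^{1/8-\epsilon}$-competitive. So Theorem~\ref{thm:convex} fails without convexity. If uSVP with polynomial gaps has no $2^{o(m)}$-time algorithm, the same conclusion holds for strategies with $2^{o(d)}\mathrm{poly}(n)$ time per round. So the choice $b=2^{O(d)}$ in Theorem~\ref{thm:main} is optimal up to the constant in the exponent.

The proof is in Appendix~\ref{app:lower}. If $\Lambda$ has no short vector, each torus is almost a single orbit, and the agent faces a two-armed bandit. If $\Lambda$ has a unique short vector, the orbits of each torus form a long circle, which has to be explored. A competitive strategy therefore reveals which case holds by how long it explores. The exponent $1/8$ is exact.

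\begin{theorem}\label{thm:blind}
There is a strategy on $\X_{m,a}$ that is not told $\Lambda$, uses $O(\log n)$ operations per round, and is $O(n^{1/8}\log n)$-competitive for every $\G_\Lambda$.
\end{theorem}

Thus, in the worst case over $\Lambda$, telling the group to a polynomial-time agent does not improve the exponent of its competitive ratio.

\section{Conclusion}

The statistical benefit of any compact symmetry group can be obtained with a number of operations per round that is single exponential in the dimension and independent of the group. Under a lattice assumption this cost is necessary for general arm sets. For finite groups on convex bodies, polynomial cost suffices at every horizon.

Three questions remain. First, the factor $\sigma d^2$ in Theorem~\ref{thm:convex} exceeds the asymptotic gain from a permutation group, which is at most $d$. Theorem~\ref{thm:main} retains that gain for large $n$, and Proposition~\ref{prop:cube} has no such factor in the supremum norm. We do not know whether the factor can be removed in the Euclidean norm. Second, we do not know whether Theorem~\ref{thm:convex} extends to continuous groups, for which Lemma~\ref{lem:growth} can fail. Third, our upper bounds count real arithmetic operations, and we have not analysed their bit complexity.

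\begin{thebibliography}{99}\small
\bibitem{AD} M. Ajtai and C. Dwork. A public-key cryptosystem with worst-case/average-case equivalence. STOC, 1997.
\bibitem{AKS} M. Ajtai, R. Kumar and D. Sivakumar. A sieve algorithm for the shortest lattice vector problem. STOC, 2001.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{Bab} L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. STOC, 1991.
\bibitem{Ban} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann. 296, 1993.
\bibitem{BN} J. Bl\"omer and S. Naewe. Sampling methods for shortest vectors, closest vectors and successive minima. Theoret. Comput. Sci. 410, 2009.
\bibitem{BCB} T. Brown, A. Cioba and I. Bogunovic. Sample-efficient Bayesian optimisation using known invariances. NeurIPS, 2024.
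\bibitem{BPDS} N. Brukhim, A. Pacchiano, M. Dud\'ik and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
\bibitem{BMSS} S. Bubeck, R. Munos, G. Stoltz and C. Szepesv\'ari. $\mathcal X$-armed bandits. JMLR 12, 2011.
\bibitem{BDMWW} P. B\"urgisser, M. L. Do\u{g}an, V. Makam, M. Walter and A. Wigderson. Complexity of robust orbit problems for torus actions and the abc-conjecture. arXiv:2405.15368, 2024.
\bibitem{Col} M. J. Collins. On Jordan's theorem for complex linear groups. J. Group Theory 10, 2007.
\bibitem{FHW} Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. NeurIPS, 2022.
\bibitem{Had} H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. NeurIPS, 2019.
\bibitem{HM} S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput. 35, 2006.
\bibitem{KLLJW} B. T. Kiani, T. Le, H. Lawrence, S. Jegelka and M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869, 2024.
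\bibitem{Kle} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
\bibitem{KSU} R. Kleinberg, A. Slivkins and E. Upfal. Bandits and experts in metric spaces. J. ACM 66, 2019.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz. Factoring polynomials with rational coefficients. Math. Ann. 261, 1982.
\bibitem{LC} A. Locatelli and A. Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. COLT, 2018.
\bibitem{LM} V. Lyubashevsky and D. Micciancio. On bounded distance decoding, unique shortest vectors, and the minimum distance problem. CRYPTO, 2009.
\bibitem{MV} D. Micciancio and P. Voulgaris. Faster exponential time algorithms for the shortest vector problem. SODA, 2010.
\bibitem{Reg} O. Regev. New lattice-based cryptographic constructions. J. ACM 51, 2004.
\bibitem{Sch} B. Schmalz. Verwendung von Untergruppenleitern zur Bestimmung von Doppelnebenklassen. Bayreuther Math. Schr. 31, 1990.
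\bibitem{Ser} \'A. Seress. \emph{Permutation Group Algorithms}. Cambridge University Press, 2003.
\bibitem{STJJ} A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
\bibitem{TJ} B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.
\bibitem{TTMT} N. P. Tran, T. A. Ta, D. Mandal and L. Tran-Thanh. Symmetric linear bandits with hidden symmetry. arXiv:2405.13899, 2024.
\bibitem{TT} N. P. Tran and L. Tran-Thanh. Invariant Lipschitz bandits: a side observation approach. arXiv, December 2022.
\bibitem{ZN} Y. Zhu and R. Nowak. On regret with multiple best arms. NeurIPS, 2020.
\end{thebibliography}

\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Analysis of the Sieve}\label{app:sieve}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
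We analyse one trial.

\emph{First step: the output is correct.} Since $t_i$ is an isometry, $\|z_i-x\|=\|z_{i-1}-t_ix\|\le r_i$. If $g$ is returned, then $\|gy-z_H\|=\|u'\|\le\tau$. Hence $\|gy-x\|\le r_H+\tau=(1+\alpha)\delta$.

\emph{Second step: the lists are short.} A training point satisfies $\|z_0-x\|\le2\rho+\delta+\tau\le r_0$. Suppose that it is stuck at level $i$, and let $g'$ be the appended element. Then $\|z_{i-1}-g'x\|=\|u\|\le\delta+\tau$. Since $r_i\ge\delta+2\tau$, we get
\[
\|g'x-x\|\le r_{i-1}+\delta+\tau\le3r_i,
\]
and, for every $t$ already in $T_i$,
\[
\|g'x-tx\|>r_i-\delta-\tau\ge\frac{\tau r_i}{\delta+2\tau}\ge\frac{\alpha r_i}{5}.
\]
By the volume bound, $|T_i|\le(31/\alpha)^d$ at all times. A trial sifts at most $M$ points, so it uses $O(MH(31/\alpha)^d)=O(H^2(62/\alpha)^{2d})$ operations.

\emph{Third step: training points rarely get stuck.} Imagine that training continues for $M$ steps, and let $p_s$ be the probability that the point of step $s+1$ is stuck. Every stuck point lengthens a list, so $\sum_{s<M}p_s\le H(31/\alpha)^d$. Hence a fresh training point, drawn after the uniformly random number $s$ of steps, is stuck with probability at most $H(31/\alpha)^d/M$.

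\emph{Fourth step: comparison with the query point.} Suppose that $y=g_0x+e$ with $g_0\in\G$ and $\|e\|\le\delta$. The query point is
\[
(hg_0)x+(he+u').
\]
The element $hg_0$ is uniform in $\G$. Given $h$, the vector $he+u'$ is uniform in a ball of radius $\tau$ that lies inside the ball of radius $\delta+\tau$ about the origin. So every measurable set contains the query point with probability at most $((\delta+\tau)/\tau)^d\le(4/\alpha)^d$ times the probability that it contains a fresh training point.

Given the lists, being stuck is a property of the sifted point alone, and the query point is independent of the lists. It is therefore stuck with probability at most $H(124/\alpha)^d/M\le1/2$. Independent repetition completes the proof.
\end{proof}

\section{Regret Upper Bound of \texttt{SieveZoom} algorithm}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
We have $N(\varepsilon)\le n\varepsilon^2$ for all $\varepsilon>\varepsilon_n$. A finite $\varepsilon_n$-separated set is $\varepsilon$-separated for all slightly larger $\varepsilon$, which gives the first claim.

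Let $\Gamma$ be the diameter of $\X$ in the orbit distance, and let $\varepsilon=\frac12\min\{1,\Gamma,\varepsilon_n\}$. Every strategy has regret at most $n\min\{1,\Gamma\}$, so the given one has regret at most $2\kappa n\varepsilon$. It suffices to show that $\Reg_n^*\ge n\varepsilon/32$, and we may assume $\varepsilon>0$.

Take an $\varepsilon$-separated set $x_1,\dots,x_K$ with $K=N(\varepsilon)\ge\max\{2,n\varepsilon^2\}$. Consider Bernoulli rewards with means $f_0=\frac12$ and $f_i=\frac12+\max\{0,\varepsilon/8-D(\cdot,x_i)\}$. Let $Q_i$ count the plays in $\{f_i>\frac12\}$. These sets are disjoint, so $\mathbb E_0Q_i\le n/K$ for some $i$. The Kullback--Leibler divergence between the laws of the history under $f_0$ and $f_i$ is at most $4(\varepsilon/8)^2n/K\le1/16$. By Pinsker's inequality, $\mathbb E_iQ_i\le n/2+n/4$. The regret under $f_i$ is thus at least $(\varepsilon/8)(n/4)$.
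\end{proof}

\begin{lemma}\label{lem:children}
An arm $v$ has at most $77^{k_j}$ children at level $j$, and they can be listed with $O(77^{k_j})$ operations. Every $x\in\X$ with $\|x-v\|\le8\delta_j$ is within $\delta_j$ of one of them.
\end{lemma}

\begin{proof}
Write $k=k_j$ and $\delta=\delta_j$. If $k=0$ the grid is one point. Otherwise, the cubes of side $\delta/(2\sqrt k)$ centred at the grid points used lie in a ball of radius $9.25\delta$. This ball has volume at most $(9.25\delta\sqrt{2\pi e/k})^k$, which gives the count. The points can be listed coordinate by coordinate.

Let $p$ be a grid point nearest to $P_jx$. Then $\|p-P_jv\|\le8.25\delta$, and $\|p-x\|\le\delta/2$ by \eqref{eq:thin}. A nearest point of $\X$ to $p$ is therefore within $\delta$ of $x$, and within $9\delta$ of $v$.
\end{proof}

We say that an \emph{error} occurs if an average in phase $j$ differs from its mean by more than $\delta_j$, or if a test with threshold $s$ rejects a pair at orbit distance at most $s$.

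\begin{lemma}\label{lem:inv}
If no error occurs before phase $j$, then the following hold.
\begin{enumerate}
\item[(i)] Some $v\in V_j$ has $D(v,x^*)\le4\delta_j$.
\item[(ii)] $V_j$ is a $\delta_j$-separated subset of $\X_{33\delta_j}$. In particular $|V_j|\le Z(\delta_j)$.
\item[(iii)] Distinct arms of $V_j$ at orbit distance at most $18\delta_j$ are adjacent.
\item[(iv)] Each arm of $V_j$ has at most $217^{k_j}$ neighbours, counting itself.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $j=0$ is immediate. Assume the claims for $j-1$, and let $v$ be the arm in (i). Its average is at least $f(x^*)-5\delta_{j-1}$, and no average exceeds $f(x^*)+\delta_{j-1}$. Hence $v\in S_{j-1}$, and every arm of $S_{j-1}$ has gap at most $12\delta_{j-1}=24\delta_j$. All children then have gap at most $33\delta_j$.

Some point $gx^*$ is within $8\delta_j$ of $v$, so by Lemma~\ref{lem:children} it is within $\delta_j$ of a child. This child is in $V_j$, or is at orbit distance at most $3\delta_j$ from an arm of $V_j$. This proves (i).

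If two children are at orbit distance at most $18\delta_j$, their parents are at orbit distance at most $36\delta_j=18\delta_{j-1}$. They are therefore cousins, and steps 2 and 3 of the algorithm give the separation in (ii) and the adjacency in (iii).

Finally, each neighbour of an arm $y$ has an image under $\G$ within $54\delta_j$ of $y$. These images are more than $\delta_j$ apart, so by \eqref{eq:thin} their projections to $W_j$ are more than $\delta_j/2$ apart. The volume bound gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{First step: the work in a phase.} Suppose that no error precedes phase $j$, and that all its scheduled plays fit within the horizon. Then $\delta_j\ge1/n$, so the sieve has $O(L)$ levels. Write $k=k_{j+1}$. By Lemmas~\ref{lem:children} and~\ref{lem:inv}, there are at most $77^k|V_j|$ children, each with at most $(217\cdot77)^k$ cousins. So at most $2C_1^k|V_j|$ tests are run, and each uses $O(62^{2k}L^2(L+k))$ operations. With $C=2\cdot62^2C_1$, the phase uses $O(C^kL^3|V_j|)$ operations in steps 1--3. These steps occupy $O(1+C^k|V_j|/b)$ rounds.

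\emph{Second step: errors are unlikely.} By Hoeffding's inequality and the choice of $\eta$, such a phase contains an error with conditional probability at most $4|V_j|/n^2$. Every arm in it is played at least once, so the sizes $|V_j|$ of these phases add up to at most $n$. An error thus occurs with probability at most $4/n$, and contributes at most $4$ to the regret.

\emph{Third step: summation.} Without errors, phase $j$ lasts
\[
O\big(Z(\delta_j)(L\delta_j^{-2}+1+C^{k_{j+1}}/b)\big)
\]
rounds, each with gap at most $\min\{1,33\delta_j\}$. The phases $j\ge J$ together cost at most $33n\delta_J$. This proves \eqref{eq:main}.

Now $\sum_{j<J}\delta_j^{-1}\le\delta_J^{-1}$ and $\sum_j\min\{1,\delta_j\}=O(L)$. So for $\delta_J\le1$,
\begin{equation}\label{eq:worst}
\Reg_n=O\big(n\delta_J+L\,N(\delta_J)(\delta_J^{-1}+C^{k_J}/b)\big).
\end{equation}
Let $b=C^d$ and $\kappa=\sqrt L$. If $2\kappa\varepsilon_n>1$, then $\Reg_n\le n\le2\kappa n\varepsilon_n$. Otherwise choose $\delta_J\in[\kappa\varepsilon_n,2\kappa\varepsilon_n)$. Then $N(\delta_J)\le n\varepsilon_n^2$, and \eqref{eq:worst} gives $\Reg_n=O(\kappa n\varepsilon_n)$. Lemma~\ref{lem:minimax} completes the proof.
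\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Drop the index $j$, and assume $k\ge1$, since the case $k=0$ is trivial. Let $\G'$ be the restriction of $\G$ to $W$. By Proposition~\ref{prop:collins}, there is $\iota=O(d)$, with $\iota\ge1$ and independent of $j$, such that $\G'$ has an abelian subgroup $A$ of index at most $\iota^k$. For a ball we have $k=d$, so $\iota=O(1)$ under the additional hypothesis. Put
\[
r=\frac{\delta}{8\sigma},\qquad\xi=\frac{r}{2(C\iota)^2},\qquad\lambda=32\sigma(C\iota)^2,
\]
so that $\delta/\lambda=\xi/2$.

Take a $\delta$-separated set of $N(\delta)$ arms. For each arm $x$ in it, consider the cluster $\{x/2+u:u\in W,\ \|u\|\le r\}$. It lies in $\X$ by convexity, because $2u\in E$. Different clusters are at orbit distance greater than $\delta/2-2r\ge\delta/\lambda$. It remains to find $C^k$ points in each cluster that are $(\xi/2)$-separated.

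Decompose $W$ into orthogonal $A$-invariant subspaces $U_1,\dots,U_s$ of dimension one or two, so that $s\ge k/2$. Let $\psi(z)\in\R^s$ list the norms of the components of $z\in W$. The map $\psi$ is $A$-invariant and $1$-Lipschitz. Let $y=Px/2$. Let $e_l\in U_l$ be the unit vector along the $l$-th component of $y$, or any unit vector if that component is zero. For $c\in\R^s$ with nonnegative entries,
\[
\psi\Big(y+\sum_lc_le_l\Big)=\psi(y)+c.
\]
In $\{c\ge0:\|c\|\le r\}$ take a maximal set with pairwise distances greater than $\xi$. By comparing volumes, it has at least $(r/2\xi)^s\ge(C\iota)^k$ elements. The $A$-orbits of the corresponding points $y+\sum_lc_le_l$ are more than $\xi$ apart.

A $\G'$-orbit is a union of at most $\iota^k$ $A$-orbits, and each of these comes within $\xi/2$ of at most one of our points. Greedy selection therefore leaves at least $C^k$ points that are $(\xi/2)$-separated. Since $P$ commutes with $\G$ and does not increase distances, the corresponding points $x/2+\sum_lc_le_l$ of the cluster are also $(\xi/2)$-separated.
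\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By \eqref{eq:worst} and Lemma~\ref{lem:growth}, for $b=1$ and $\delta_J\le1$,
\[
\Reg_n=O\big(n\delta_J+L\,N(\delta_J/\lambda)/\delta_J\big).
\]
Let $\kappa=\max\{\lambda,\sqrt L\}$. As before, we may assume $2\kappa\varepsilon_n\le1$ and choose $\delta_J\in[\kappa\varepsilon_n,2\kappa\varepsilon_n)$. Then $N(\delta_J/\lambda)\le n\varepsilon_n^2$, so $\Reg_n=O(\kappa n\varepsilon_n)$. Now apply Lemma~\ref{lem:minimax}.
\end{proof}

\section{Regret Lower Bound for Efficient Algorithms}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume $m\ge2$. Given $\Lambda$ and a positive integer $r$, we first distinguish between two cases:
\[
\textsc{Yes}:\ r/2<\lambda_1\le r\ \text{ and }\ \lambda_2\ge mn^2r,\qquad\qquad\textsc{No}:\ \lambda_1\ge mn^2r.
\]
Let $\ell=n^{5/8}$ and $a=\ell r$. Let $f_0$ equal $1/8$ on the first torus and $0$ on the second. Run the algorithm on Bernoulli rewards with mean $f_0$, and let $Q$ be the number of plays on the second torus. Answer \textsc{Yes} if $Q>\ell/2$.

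On one torus, the Euclidean distance between the arms with angles $\theta$ and $\theta'$ is between $2/\pi$ and $1$ times $a\,\mathrm{dist}(\theta-\theta',\Z^m)$. Their orbit distance is thus at most $a\,\mathrm{dist}(\theta-\theta',\Lambda^*)$.

\emph{First step: the \textsc{No} case.} By Proposition~\ref{prop:ban}, each torus has orbit diameter at most $\ell/(2n^2)\le1/n$. Running \texttt{MOSS} on one arm from each torus shows that $\Reg_n^*=O(\sqrt n)$. The regret under $f_0$ is $\mathbb EQ/8$, so $\mathbb EQ=O(c\ell)$. By Markov's inequality, $\mathbb P(Q>\ell/2)=O(c)$.

\emph{Second step: the minimax regret in the \textsc{Yes} case.} Let $w$ be a shortest vector, and let $\Lambda'$ be the projection of $\Lambda$ onto $w^\perp$. A vector of $\Lambda\setminus\Z w$ can be shifted by a multiple of $w$ until its component along $w$ has length at most $r/2$. Hence
\begin{equation}\label{eq:proj}
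\lambda_1(\Lambda')\ge\lambda_2-r/2\ge mn^2r/2.
\end{equation}
The dual of $\Lambda'$ is $\Lambda^*\cap w^\perp$. By Proposition~\ref{prop:ban}, every point of $w^\perp$ is within $1/(n^2r)$ of $\Lambda^*$. Since $w$ is primitive, some vector of $\Lambda^*$ has inner product $1$ with $w$. So, modulo $\Lambda^*$, every $\theta$ is within $1/(n^2r)$ of the segment from $0$ to $w/\|w\|^2$.

Thus every arm of a torus is within orbit distance $1/n$ of a curve of length $a/\|w\|\le2\ell$. Running \texttt{MOSS} on points spaced $(\ell/n)^{1/3}$ apart along the two curves gives
\[
\Reg_n^*=O(\ell^{1/3}n^{2/3})=O(n^{7/8}).
\]

\emph{Third step: exploration in the \textsc{Yes} case.} The map $\phi=\langle w,\theta\rangle\in\R/\Z$ is invariant under $\G_\Lambda$, and is $\pi/(2\ell)$-Lipschitz on a torus. For $i=1,\dots,\ell$, let $f_i$ equal $1/8$ on the first torus and
\[
\max\big\{0,\ \tfrac14-\tfrac\ell2\,\mathrm{dist}(\phi-i/\ell,\Z)\big\}
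\]
on the second. The tori are at distance $1$, so each $f_i$ is an invariant $1$-Lipschitz function. The sets $U_i=\{f_i\ne f_0\}$ are disjoint subsets of the second torus. Under $f_i$, every arm outside $U_i$ has gap at least $1/8$.

If $Q\le\ell/2$, at least half of the sets $U_i$ are never played. So some $U_i$ is never played with probability at least $\mathbb P(Q\le\ell/2)/2$. This probability is the same under $f_i$ as under $f_0$, because the rewards agree outside $U_i$. Therefore
\[
\frac n{16}\,\mathbb P(Q\le\ell/2)\le cn^{1/8}\Reg_n^*=O(cn).
\]
For small $c$, our answer is wrong with probability at most $1/3$ in both cases. Repetition makes this probability negligible.

\emph{Fourth step: from decision to search.} This step follows the idea of \cite{Reg}. Let $\lambda_2\ge\gamma\lambda_1$ with $\gamma=2mn^2$, and fix a prime $p\in[\gamma,2\gamma]$. We try every power of two $r$ up to twice the length of a basis vector, with a polynomial cap on the number of steps, and output the shortest nonzero lattice vector found. For one of these values, $(\Lambda,r)$ is a \textsc{Yes} instance. Consider that value.

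A sublattice of index $p$ that contains $w$ is a \textsc{Yes} instance. One that does not contain $w$ meets $\Z w$ in $p\Z w$. Its nonzero vectors then have length at least $\min\{p\lambda_1,\lambda_2\}\ge mn^2r$, so it is a \textsc{No} instance. We can thus test whether $w$ lies in any given hyperplane of $\Lambda/p\Lambda\cong\mathbb F_p^m$.

Testing the coordinate hyperplanes finds a nonzero coordinate of $w$. At most $mp$ further tests find the ratios of the other coordinates to it. This determines the line spanned by $w$ in $\Lambda/p\Lambda$, and hence the lattice $\Z w+p\Lambda$, which is again a \textsc{Yes} instance.

Repeating $m$ times, with bases kept in Hermite normal form, we obtain $\Z w+p^m\Lambda$. By \eqref{eq:proj}, its vectors outside $\Z w$ are longer than $2^m\|w\|$. The LLL algorithm \cite{LLL} finds a nonzero vector of length at most $2^m\|w\|$, which must be a multiple of $w$. Dividing by the greatest common divisor of its coordinates in a basis of $\Lambda$ gives $\pm w$.
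\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $B=n^{5/8}$. In phase $i=0,1,\dots$, draw $\lceil2^{-i}B\rceil$ uniform arms. For each earlier phase add a virtual arm, which replays the arm of a uniformly chosen round of that phase. Run \texttt{MOSS} on all these arms for $\lceil2^iB\rceil$ rounds. If arms are drawn when first needed and the indices are kept in a heap, a round takes $O(\log n)$ operations.

There are $O(\log n)$ phases, of total scheduled length $O(n)$, and each has $2^{-i}B\ge n^{1/4}/2$. So phase $i$ has $O(2^{-i}B)$ arms, and its regret against the best of them is $O(B)$.

Let $\varepsilon=\varepsilon_n$ and $\Delta=n^{1/8}\varepsilon$. By Lemma~\ref{lem:minimax}, it suffices to prove $\Reg_n=O(n\Delta\log n)$, and we may assume $\Delta\le1$.

\emph{First step: good arms have large measure.} We claim that a uniform arm has gap at most $\Delta$ with probability at least
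\[
q=\tfrac12\min\{1,\Delta/(4n\varepsilon^3)\}.
\]
Consider closed balls for the orbit distance inside the torus containing $x^*$. Translations commute with $\G_\Lambda$, so balls of equal radius have equal measure. At most $N(\varepsilon)\le n\varepsilon^2$ balls of radius $\varepsilon$ cover this torus, so each has measure at least $1/(2n\varepsilon^2)$.

If the $\Delta$-ball about $x^*$ is the whole torus, the claim holds. Otherwise, by connectedness, there are points at orbit distances $0,3\varepsilon,6\varepsilon,\dots$ from $x^*$, up to $\Delta-\varepsilon$. There are at least $\Delta/(4\varepsilon)$ of them, and their $\varepsilon$-balls are disjoint subsets of the $\Delta$-ball. This proves the claim.

\emph{Second step: summation over phases.} We show that
\begin{equation}\label{eq:blind}
\Reg_n=O\Big(B\log n+n\Delta+\frac{n\log n}{Bq}\Big).
\end{equation}
This is trivial if $Bq<\ln n$. Otherwise let $i^*$ be the largest $i$ with $2^{-i}Bq\ge\ln n$. A phase $i\le i^*$ contains an arm of gap at most $\Delta$ with probability at least $1-1/n$. Its expected average gap is therefore at most $\Delta+1/n+O(2^{-i})$. Every later phase contains the virtual arm of phase $i^*$, whose expected gap is $O(\Delta+\log n/(Bq))$. Adding up the phases gives \eqref{eq:blind}.

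Finally, $B\le n\Delta$ because $\varepsilon\ge n^{-1/2}$, and $n/(Bq)\le2n^{3/8}+8n\Delta^2=O(n\Delta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cube}}\label{app:cube}

We use the following form of Schmalz's algorithm \cite{Sch}, and include a proof for the running time.

\begin{lemma}\label{lem:ladder}
Let $K$ be a permutation group on a set $\Omega$, given by polynomially many generators. Let $\mathcal F$ be an invariant family of subsets of $\Omega$ that is closed under taking subsets and has a polynomial-time membership test. One can list a representative of each orbit on $\mathcal F$, with at most $|\Omega|^2$ generators of its stabilizer, in time $\mathrm{poly}(|\Omega|)$ times the number of orbits.
\end{lemma}

\begin{proof}
Orbits of points, elements carrying one point to another, point stabilizers, and generating sets of size at most $|\Omega|^2$ can all be computed in polynomial time \cite{Ser}. Suppose that for sets of size $s$ we have the representatives $R$, their stabilizers $K_R$, and a procedure that finds an element carrying any such set to its representative.

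A \emph{flag} is a pair $(S,\omega)$ with $|S|=s$, $\omega\notin S$ and $S\cup\{\omega\}\in\mathcal F$. Choose one flag $(R,\omega)$ for each $R$ and each $K_R$-orbit of admissible points $\omega$, and number the chosen flags. Any flag can be carried to a unique chosen flag by one call of the procedure and one orbit computation in $K_R$.

For each chosen flag $(R,\omega)$, put $U=R\cup\{\omega\}$, and carry each flag $(U\setminus\{\omega'\},\omega')$ to a chosen flag. The lowest-numbered result $(R_0,\omega_0)$ depends only on the orbit of $U$. Declare $R_0\cup\{\omega_0\}$ its representative, and store at $(R,\omega)$ the element that carries $U$ there. The elements that carried one of these flags to $(R,\omega)$ itself, together with the stabilizer of $\omega$ in $K_R$, generate $K_U$.

The procedure for size $s+1$ singles out any point of its input, carries the resulting flag to a chosen one, and applies the stored element. It makes one call at size $s$ and does polynomial further work. There are at most $|\Omega|$ chosen flags per representative, which gives the time bound.
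\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Run Algorithm~\ref{alg:zoom} with $\delta_j=3^{-j}$ and $V_0=\{0\}$, storing each arm $v$ with its stabilizer $\G_v$. Replace steps 2 and 3 as follows. For each $v\in S_j$, put in $V_{j+1}$ one point from each $\G_v$-orbit on $v+\delta_{j+1}\{-1,0,1\}^d$. The vectors in $\{-1,0,1\}^d$ correspond to the sets of signed coordinate vectors that contain no opposite pair, so Lemma~\ref{lem:ladder} applies.

The arms are centres of ternary cells, and the map from a cell to its parent commutes with $\G$. So the stabilizer of a child lies in that of its parent, and distinct arms of $V_j$ lie in distinct orbits. They are thus at orbit distance at least $\delta_j$, and $|V_j|\le N(\delta_j/2)$.

If all averages are accurate to $\delta_j$, then by induction some arm of $V_j$ is within $\delta_j/2$ of the orbit of $x^*$. It survives, every survivor has gap at most $8.5\delta_j$, and so every arm of $V_{j+1}$ has gap at most $33\delta_{j+1}$. With polynomial time per round, building $V_{j+1}$ occupies at most $|V_j|+|V_{j+1}|$ rounds. Hence, for every $J$,
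\[
\Reg_n=O\big(n\delta_J+N(\delta_J/2)\,\delta_J^{-1}\log n\big).
\]
Choose $\delta_J\ge2\varepsilon_n$ of order $\varepsilon_n\sqrt{\log n}$. If this exceeds $1$, use $\Reg_n\le n$ instead. In both cases Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\end{document}
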